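\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\hfill$\diamond$}
\newcommand{\pf}{{\bf Proof: }}

\begin{document}

\title{Duality for List Min-Max Orderings \\ and \\ Exact Relaxations for Min Cost Homomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hell and Rafiey characterized, by forbidden structures, the digraphs that have a Min-Max ordering. We extend this duality to all finite valued structures, with any number of cost functions of any arities, by allowing each list of vertices its own ordering. We show that such a list Min-Max ordering exists exactly when the basic linear programming relaxation solves the minimum cost homomorphism problem of the structure.

For arc-weighted digraphs, and for structures whose relations project onto every coordinate, the list orderings can be replaced by an ordinary Min-Max ordering, found in polynomial time. For two digraphs on one vertex set the replacement may be impossible, and it is NP-hard to tell when it is possible.
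\end{abstract}

\section{Introduction}

Let $f$ be a function on a product of finite sets, with values in $\mathbb{Q}\cup\{\infty\}$. Linear orderings of these sets form a {\em Min-Max ordering} for $f$ if
\begin{equation}\label{sub}
f(x\wedge y)+f(x\vee y)\le f(x)+f(y)
\end{equation}
for all tuples $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A relation is viewed as the function equal to $0$ on its tuples and to $\infty$ elsewhere. For relations, (\ref{sub}) says that minimum and maximum are polymorphisms. For matrices it is the Monge property, and in general it is submodularity on a product of chains.

Hell and Rafiey \cite{hr} proved that a digraph has a Min-Max ordering precisely when it has neither a symmetrically invertible pair nor an induced oriented cycle of net length at least two. Their theorem concerns one unweighted binary relation. Already for two relations the existence of a Min-Max ordering is NP-complete, essentially by a result on simultaneous level planarity \cite{beyond}.

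We show that the duality nevertheless extends to every valued structure, if the ordering may depend on the list of available vertices. A {\em list Min-Max ordering} orders each list separately, and requires (\ref{sub}) only for lists that are arc consistent with $f$. Our main theorem characterizes its existence by three forbidden structures. Two generalize those of \cite{hr}, and the third occurs only in arity three or more.

We also obtain ordinary Min-Max orderings well beyond digraphs. For digraphs with arbitrary arc weights the two notions coincide, and the characterization of \cite{hr} remains valid. Moreover, the search for induced cycles can be replaced by one greatest common divisor per component. For unweighted digraphs with $n$ vertices this gives an $O(n^2)$ test, whereas the auxiliary digraph used in \cite{hr} can have $\Theta(n^4)$ arcs. The two notions also coincide for {\em smooth} structures, in which the tuples of finite cost project onto every coordinate. In particular, one can decide in polynomial time whether an arc consistent valued constraint instance becomes submodular after its domains are permuted. Finally, we give a characterization and a polynomial algorithm for one weighted digraph combined with any number of reflexive functions.

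Our application concerns minimum cost homomorphism problems. Their complexity was classified in \cite{hr} for digraphs, by Takhanov \cite{tak} for relational structures, and by Kolmogorov and \v{Z}ivn\'y \cite{kz} for valued structures. Not all tractable cases are solved by the basic linear programming relaxation. Kolmogorov, Thapper and \v{Z}ivn\'y \cite{ktz} proved that the relaxation solves a valued language if and only if the language has symmetric fractional polymorphisms of every arity. For minimum cost homomorphisms, we replace this infinite sequence of conditions by one finite condition, the existence of a list Min-Max ordering. The condition is decidable, although we do not claim a polynomial test for arbitrary structures.

The closest earlier work on general structures concerns tournament pairs, which satisfy (\ref{sub}) without being transitive. Cohen, Cooper and Jeavons \cite{ccj} showed that an instance with a symmetric tournament pair can be ordered once strong $3$-consistency has been established. If all costs are finite, the tournament itself can be made transitive \cite{ccj,ktz}, and Schlesinger \cite{sch} found the orderings in polynomial time for binary instances with finite costs. With infinite costs transitivity may be unattainable, as the directed triangle shows. List orderings are analogous to the conservative set polymorphisms compared with min orderings in \cite{biarc}, and our coils are close to the obstructors used in lifting maps between graphs \cite{gor}. The proofs combine the pair graph of \cite{hr} with modular decomposition \cite{gallai,er}. The reduction in Lemma \ref{derive} is modelled on the expansion step of Bl\"asius and Rutter \cite{br}, which underlies the quadratic test for proper cyclic level planarity in \cite{beyond}.

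\section{Min-Max Orderings}

A {\em structure} $H$ consists of finitely many disjoint finite sets of vertices, its {\em sorts}, and finitely many functions $f:V_1\times\dots\times V_r\to\mathbb{Q}\cup\{\infty\}$. Here $r\ge2$ and the $V_i$ are sorts, not necessarily distinct. A tuple of finite cost is {\em feasible}; functions are given by listing their feasible tuples and costs. We write $X_i=X_i(f)$ and $S_{ij}=S_{ij}(f)$ for the projections of the set of feasible tuples to position $i$, and to positions $i\ne j$. The function is {\em smooth} if $X_i=V_i$ for all $i$, and $H$ is smooth if all its functions are. A function on one sort is {\em reflexive} if all constant tuples are feasible. A {\em weighted digraph} is a structure with one sort and one binary function, whose feasible pairs are its arcs.

A {\em Min-Max ordering} of $H$ is a linear ordering of each sort for which all functions satisfy (\ref{sub}). A {\em list} is a non-empty subset of a sort, and a {\em restriction} of $f$ replaces each $V_i$ by a list $L_i\subseteq V_i$. A {\em list Min-Max ordering} assigns a linear ordering to every list, so that each smooth restriction of each function satisfies (\ref{sub}) with respect to the orderings of its lists. Every Min-Max ordering induces a list Min-Max ordering.

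The following is our main theorem. The forbidden structures are defined after the statements.

\begin{theorem}\label{main}
A structure has a list Min-Max ordering if and only if it has no gap, no sym-invertible pair, and no coil.
\end{theorem}

For ordinary orderings we prove the next theorem; weighted digraphs are treated further in Theorem \ref{digraph}.

\begin{theorem}\label{single}
Suppose that either
\begin{itemize}
\item[(i)] $H$ is smooth, or
\item[(ii)] $H$ has one sort, one arbitrary binary function, and any number of reflexive functions.
\end{itemize}
Then $H$ has a Min-Max ordering if and only if it has no gap and no component of $H^*$ contains a circular chain. An ordering can be found, or shown not to exist, in polynomial time. In case (i), $H$ has a Min-Max ordering whenever it has a list Min-Max ordering.
\end{theorem}

A {\em gap} is an infeasible tuple $z$ with $(z_i,z_j)\in S_{ij}$ for all $i\neq j$. Binary functions have no gaps.

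The {\em box} of tuples $x,y$ is $\prod_k\{x_k,y_k\}$. Feasible tuples $x,y$ form a {\em strict square} if their box contains exactly two further feasible tuples $x',y'$, these satisfy $\{x'_k,y'_k\}=\{x_k,y_k\}$ for all $k$, and $f(x)+f(y)<f(x')+f(y')$.

The vertices of the graph $H^*$ are the ordered pairs of distinct vertices of one sort. Positions $i\ne j$ of a function $f$ give an edge between $(a,b)$ and $(a',b')$ in two cases:
\begin{enumerate}
\item $S_{ij}$ contains $(a,a')$ and $(b,b')$, but not both of $(a,b')$ and $(b,a')$;
\item $(a,b)=(x_i,y_i)$ and $(a',b')=(x_j,y_j)$ for a strict square $x,y$.
\end{enumerate}
For an unweighted digraph this is the underlying graph of the auxiliary digraph in \cite{hr}. Reversing all pairs in a component gives its {\em dual} component. Vertices $a,b$ form a {\em symmetrically invertible} ({\em sym-invertible}) pair if $(a,b)$ and $(b,a)$ lie in one component. A {\em circular chain} is a set of pairs $(a_0,a_1),(a_1,a_2),\dots,(a_k,a_0)$.

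A {\em projection} of $H$ is a relation $S_{ij}(g)$, where $g$ is a restriction of one of its functions. A {\em coil} consists of projections $R_s$, with subscripts modulo some $m\ge1$, and vertices $v_s$, with subscripts modulo $qm$ for some $q\ge2$, such that whenever $s\equiv t\pmod m$ we have
$$(v_s,v_{t+1})\in R_s \quad\mbox{if and only if}\quad s\equiv t \pmod{qm}.$$
Thus a coil is an induced cycle that runs more than once around a cyclic sequence of relations. The vertices $v_s,v_{s+m},\dots,v_{s+(q-1)m}$ are necessarily distinct. The coil is {\em plain} if each $R_s$ is a relation $S_{ij}(f)$ of an unrestricted function; when all functions are binary, every coil can be taken plain. In a plain coil $(v_s,v_{s+m})$ is adjacent to $(v_{s+1},v_{s+m+1})$, so a component of $H^*$ contains a circular chain.

\begin{lemma}\label{coil}
Let $R_s$ be projections and $W_s$ sets of vertices, with subscripts modulo $m$. Form a digraph on the pairs $(v,s)$ with $v\in W_s$, having an arc from $(v,s)$ to $(v',s+1)$ when $(v,v')\in R_s$. If it has a directed cycle, but none of length $m$, then there is a coil with the relations $R_s$.
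\end{lemma}

\pf A shortest directed cycle has length $qm$ with $q\ge 2$, and has no chord. \qed

\medskip
An {\em orientation} $T$ consists of a tournament on each sort. For $(a,b)\in T$ let $a\wedge b=b\wedge a=a$ and $a\vee b=b\vee a=b$, and let $a\wedge a=a\vee a=a$. We call $T$ {\em admissible} if (\ref{sub}) then holds for all functions. Admissible orientations are the symmetric tournament pairs of \cite{ccj}, and the transitive ones are the Min-Max orderings.

\begin{lemma}\label{adm}
An orientation $T$ is admissible if and only if $H$ has no gap and $T$ is a union of components of $H^*$.
\end{lemma}

\pf Let $T$ be admissible. The feasible tuples, and hence the relations $S_{ij}$, are closed under $\wedge$ and $\vee$. So $T$ contains both ends or neither end of each edge of the first kind. A strict square must have $\{x\wedge y,x\vee y\}=\{x,y\}$, which gives the same for the second kind.

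The operation $((a\vee b)\wedge(a\vee d))\wedge(b\vee d)$ preserves feasibility, and returns the repeated argument when two arguments agree. As in \cite{bp}, it follows by induction that a gap $z$ would agree with a feasible tuple on any set of positions. Indeed, for a set of at least three positions, omit three of them in turn and apply the operation to the three tuples obtained. So there is no gap.

Conversely, let $T$ be a union of components. The edges of the first kind ensure that each $S_{ij}$ is closed under $\wedge$ and $\vee$. If there is no gap, the feasible tuples are closed as well. Those in the box of two feasible tuples therefore form a finite distributive lattice. It suffices to check (\ref{sub}) on this lattice when $x$ and $y$ both cover $x\wedge y$, since the general inequality is a sum of these. The box of such $x,y$ contains just the feasible tuples $x,y,x\wedge y,x\vee y$. If (\ref{sub}) failed, $x,y$ would form a strict square. All pairs $(x_k,y_k)$ with $x_k\ne y_k$ would then be oriented alike, and $x,y$ would be comparable, a contradiction. \qed

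\begin{theorem}\label{nec}
A structure with a list Min-Max ordering has no gap, no sym-invertible pair, and no coil.
\end{theorem}

\pf The orderings of the two-element lists define an orientation. It is admissible, because the restriction to the box of two feasible tuples is smooth. By Lemma \ref{adm} there is no gap and no sym-invertible pair.

Given a coil, let $L_s=\{v_t:t\equiv s \pmod m\}$. In the restriction defining $R_s$, reduce the two relevant lists to $L_s$ and $L_{s+1}$, and delete unused vertices from the other lists. The result is smooth, and projects to the bijection $v_t\mapsto v_{t+1}$ from $L_s$ to $L_{s+1}$. This bijection must be increasing. Hence $v_t\mapsto v_{t+m}$ is an increasing permutation of $L_0$ other than the identity, which is impossible. \qed

\medskip
For the rest of this section, $H$ has no gap and no sym-invertible pair. Choosing one component from each dual pair, in any way, gives an admissible orientation. We fix one such orientation $T$, and locate the places where it must be changed to become transitive.

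The {\em colour} $c(a,b)$ is the component of $H^*$ containing $(a,b)$. It determines $c(b,a)$, and determines whether $(a,b)\in T$. A {\em coloured set} is a subset of a sort with these colours, or an isomorphic copy of one. Isomorphisms always preserve colours.

A {\em module} of a coloured set $X$ is a non-empty $M\subseteq X$ such that, for each $z\in X\setminus M$, the colour $c(z,a)$ is the same for all $a\in M$. Disjoint modules form a coloured set in the obvious way, their {\em quotient}. A coloured set is {\em prime} if it has at least three elements and its only modules are itself and the singletons. A {\em knot} of $X$ is a module partitioned into modules, its {\em parts}, whose quotient is prime. It {\em splits} two vertices if they lie in different parts. For a knot $N$ and $Y\subseteq X$, let $N|Y$ be the subset of the quotient formed by the parts that meet $Y$.

To {\em straighten} $X$, choose a linear ordering of the parts of each knot, orient the pairs split by the knot accordingly, and orient all unsplit pairs as in $T$. Knots are the prime nodes of the modular decomposition \cite{gallai,er}, and can be computed in polynomial time \cite{egms}. We prove the standard facts that we need.

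\begin{lemma}\label{knots}
Let $X$ be a non-empty coloured set.
\begin{itemize}
\item[(a)] A module that meets a knot contains it or lies in one part. Each pair is split by at most one knot. If the knots have $k_1,k_2,\dots$ parts, then $\sum(k_t-1)\le|X|-1$.
\item[(b)] The elements of any prime subset of $X$ lie in distinct parts of one knot.
\item[(c)] Every straightening is a linear ordering.
\item[(d)] For $Y\subseteq X$, the knots of $Y$ correspond bijectively, with the same quotients, to the knots of the sets $N|Y$. A straightening of $X$ which straightens every $N|Y$ restricts to a straightening of $Y$, and orders the parts of corresponding knots alike.
\end{itemize}
\end{lemma}

\pf (a) By primality, no part of a knot $N$ has the same colour to all other parts. If a module $M$ meets two parts, then the parts it meets form a module of the quotient, so it meets them all. A vertex of $N\setminus M$ would have the same colour to all other parts, so $N\subseteq M$. Suppose $M$ meets just one part $A$ and contains some $w\notin N$. Then $c(z,a)=c(z,w)$ for $z\in N\setminus A$ and $a\in M\cap A$. This colour does not depend on $z$, which is again impossible.

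It follows that a knot determines its parts, and that of two distinct intersecting knots one lies in a part of the other. Thus $X$, the knots, their parts and the singletons form a tree under inclusion. It has $|X|$ leaves, and the children of a knot are its parts. This gives the other two claims.

(b) Let $Z$ be prime, and let $N$ be a minimal module containing $Z$. Partition $N$ into as few modules as possible, but at least two. Each meets $Z$ in a proper module of $Z$ or not at all, hence in at most one vertex. The quotient is prime, since otherwise some parts could be merged.

(c) A cyclic triangle of $T$ is prime, so by (b) a cyclic triangle of the straightening must have a split pair. Let $N$ be a maximal knot splitting one of its pairs, say $a,b$, and let $z$ be the third vertex. If $z\in N$, the ordering of the parts excludes a cycle. If $z\notin N$, a knot splitting $z,a$ or $z,b$ would properly contain $N$. So both pairs follow $T$, and they have the same colour. Again there is no cycle.

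(d) Given a knot of $N|Y$, replace each of its parts by the set of vertices of $Y$ that it represents. This gives a knot of $Y$ with the same quotient. A transversal of any knot $M$ of $Y$ is prime, so two applications of (b) show that a knot of the above form splits its pairs. By (a), that knot is $M$. A split pair determines $N$ and the knot of $N|Y$, so the correspondence is bijective. A pair unsplit in $Y$ is either unsplit in $X$, or is split by some $N$ and unsplit in $N|Y$. In both cases it follows $T$, which proves the last claim. \qed

\medskip
The next two lemmas are the key to the proof. They show that a function either ignores a knot or copies it exactly.

\begin{lemma}\label{pass}
Let $i\neq j$ be positions of $f$, and let $N$ be a knot of $X_i$. For $A\subseteq X_i$, let $A'$ be its set of neighbours under $S_{ij}$. Then exactly one of the following holds.
\begin{enumerate}
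\item All vertices of $N$ have the same neighbours.
\item $N'$ is a knot of $X_j$, the map $A\mapsto A'$ on parts is an isomorphism of the quotients, and all neighbours of $A'$ lie in $A$.
\end{enumerate}
\end{lemma}

In the second case we say that $N$ is {\em passed} to position $j$. Then $N'$ is passed back to position $i$.

\medskip
\pf For $y\in X_j$, let $M(y)$ be its set of neighbours in $X_i$. The edges of the first kind give
\begin{equation}\label{star}
c(a,b)=c(y,y')\quad\mbox{whenever } a\in M(y) \mbox{ and } b\in M(y')\setminus M(y).
\end{equation}
Hence $M(y)$ is a module of $X_i$. If it meets $N$, it contains $N$ or lies in one part. The two possibilities cannot both occur: if $M(y)$ lies in a part $A$ and $M(y')\supseteq N$, then $A$ has the same colour to all other parts by (\ref{star}). If only the first occurs, we have case 1.

Otherwise the sets $A'$ are disjoint, and all neighbours of $A'$ lie in $A$. Let $B$ be $N$ or one of its parts. Take $y'\in X_j\setminus B'$ and $b\in M(y')$, so that $b\notin B$. For any $y\in B'$ we have $M(y)\subseteq B$, and so $c(y,y')=c(a,b)$ with $a\in B$. This colour does not depend on $a$. Thus $B'$ is a module, and the colours between parts are preserved. \qed

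\begin{lemma}\label{key}
Suppose positions $i,j$ of $f$ give an edge between $(a,b)$ and $(a',b')$. If a knot $N$ of $X_i$ splits $a,b$, then $N$ is passed to position $j$.
\end{lemma}

\pf Suppose not. Then $a,b$ have the same neighbours, so the edge comes from a strict square $x,y$. All pairs $(x_k,y_k)$ with $x_k\neq y_k$ have one colour $\gamma$. Let $I$ consist of $i$ and the positions to which $N$ is passed, and let $N_k$, $k\in I$, be the corresponding knots. Note that $j\notin I$.

No $N_k$ is passed to a position $l\notin I$. Indeed, some two feasible tuples agree at $l$ and lie in different parts of $N$ at $i$, and hence in different parts of $N_k$ at $k$. So all vertices of $N_k$ have the same neighbours under $S_{kl}$. Consequently, if $z,z'$ are feasible and $z_i,z'_i\in N$, then the tuple equal to $z$ on $I$ and to $z'$ elsewhere satisfies all the relations $S_{kl}$. It is feasible, since there is no gap.

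Write $x=(x_I,w)$ and $y=(y_I,w')$. Let $P$ be the set of restrictions to $I$ of the feasible tuples $z$ with $z_i\in N$. We have just shown that
$$\delta(p)=f(p,w')-f(p,w)$$
is a difference of finite numbers for every $p\in P$. The other two tuples of the strict square must be $(x_I,w')$ and $(y_I,w)$, so $\delta(x_I)>\delta(y_I)$.

We claim that $c(p_i,p'_i)=\gamma$ whenever $\delta(p)>\delta(p')$ and $N$ splits $p_i,p'_i$. All pairs $(p_k,p'_k)$, $k\in I$, have one colour $\beta$. If $\beta\ne\gamma$, some admissible orientation contains $\gamma$ and the dual of $\beta$. For this orientation, (\ref{sub}) gives
$$f(p',w)+f(p,w')\le f(p,w)+f(p',w').$$
This says $\delta(p)\le\delta(p')$, which proves the claim.

Let $\cal A$ be the set of parts that do not contain $y_i$, and contain $p_i$ for some $p$ with $\delta(p)\ge\delta(x_I)$. Let $\cal B$ be the set of the remaining parts. Both are non-empty, and each part in $\cal B$ contains $p'_i$ for some $p'$ with $\delta(p')<\delta(x_I)$. By the claim, all colours from $\cal A$ to $\cal B$ equal $\gamma$. So $\cal A$ and $\cal B$ are proper modules of the quotient. One of them has at least two elements, contrary to primality. \qed

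\begin{corollary}\label{suff}
Suppose linear orderings of the sorts restrict to a straightening of every $X_i(f)$, and the ordering of parts is preserved whenever a knot is passed. Then they form a Min-Max ordering.
\end{corollary}

\pf Consider an edge of $H^*$ given by positions $i,j$. If its ends are unsplit in $X_i$ and $X_j$ respectively, both follow $T$. Otherwise, by Lemma \ref{key}, they lie in corresponding parts of a passed knot and its image. In both cases they are oriented alike, and Lemma \ref{adm} applies. \qed

\section{The Algorithm}

The algorithm first constructs $H^*$ and stops if there is a sym-invertible pair. Otherwise it chooses $T$ and checks (\ref{sub}) on all pairs of feasible tuples. By Lemma \ref{adm}, this check fails exactly when there is a gap. It remains to order the parts of the knots.

\begin{theorem}\label{smooth}
In a smooth structure with no gap and no sym-invertible pair, one can find a Min-Max ordering or a plain coil in polynomial time.
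\end{theorem}

\pf Here every $X_i(f)$ is a sort. Form a multigraph on the knots of the sorts, with an edge for each way of passing a knot. Order the parts of one knot in each component, and transport this ordering along a spanning tree. If all remaining edges preserve the orderings, Corollary \ref{suff} gives a Min-Max ordering.

Otherwise there are knots $N_0,N_1,\dots,N_m=N_0$, with $N_s$ passed to $N_{s+1}$ by some $R_s=S_{ij}(f)$, such that the composite permutation of the parts of $N_0$ is not the identity. Let $W_0$ be the union of the parts that it moves, and let $W_s$ be the union of the corresponding parts of $N_s$. In the digraph of Lemma \ref{coil} every vertex has an out-neighbour, and every directed walk of length $m$ ends in a different part from the one where it began. That lemma gives a plain coil. \qed

\medskip
For a digraph with sources or sinks, the sets $X_1$ and $X_2$ of tails and heads have their own knots. We handle this by a repeated reduction.

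A {\em system} is a family of coloured sets, called {\em pieces}, with the following data. Each piece $P$ has two subsets, a {\em left side} $P^-$ and a {\em right side} $P^+$. Some knots of right sides are {\em linked}, one to one, with knots of left sides, and each link carries an isomorphism of the two quotients. A {\em solution} is a linear ordering of each piece which straightens both sides, such that all links preserve the orderings of parts. The {\em weight} of a system is the sum of $k-1$ over all knots of all sides, where $k$ is the number of parts. A system is {\em terminal} if every piece is prime and every side is empty or is the whole piece.

The {\em derived system} has a piece for each link, namely the common quotient, and a piece for each unlinked knot of a side, namely its quotient. To define its sides, consider an old piece $P$ and put $C=P^-\cap P^+$.
\begin{itemize}
\item Each knot $N$ of $P^+$ gives its new piece the left side $N|C$.
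\item Each knot $N$ of $P^-$ gives its new piece the right side $N|C$.
\end{itemize}
Sides not defined in this way are empty. By Lemma \ref{knots}(d), each knot of $C$ corresponds to one knot of these new left sides and to one knot of these new right sides. We link those two knots.

\begin{lemma}\label{derive}
A solution of the derived system yields a solution of the original system. The derived system is terminal or has smaller weight.
\end{lemma}

\pf A solution of the derived system orders the parts of all knots of the old sides, consistently with the old links. It thus straightens $P^-$ and $P^+$. By Lemma \ref{knots}(d), both orderings restrict to straightenings of $C$, and the new links make these equal. Two linear orderings that agree on the intersection of their domains have a common linear extension. We extend it further to $P$.

An old knot $N$ with $k$ parts contributes $k-1$ to the old weight, and gives one new side $N|C$. By Lemma \ref{knots}(a), this side contributes at most $k-1$ to the new weight, and contributes less unless it is the whole piece. All new pieces are prime, so the second claim follows. \qed

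\medskip
{\bf Proof of Theorem \ref{single}:} By Lemma \ref{adm}, a Min-Max ordering excludes gaps, and contains each component of $H^*$ or its dual. Hence the conditions are necessary. Case (i) follows from Theorems \ref{smooth} and \ref{nec}, since sym-invertible pairs and plain coils both give circular chains in a component.

In case (ii), let $V$ be the sort, and let $X_1,X_2$ refer to the arbitrary binary function. Take as pieces the quotients of the knots $N$ of $V$, with right side $N|X_1$ and left side $N|X_2$. The knots of the right and left sides correspond to those of $X_1$ and $X_2$. Link each passed knot with its image.

A solution straightens $V$, $X_1$ and $X_2$, and respects these passes. A reflexive function is smooth, and can only pass a knot identically to itself, because $A\subseteq A'$ in Lemma \ref{pass} and all neighbours of $A'$ lie in $A$. So a solution gives a Min-Max ordering by Corollary \ref{suff}.

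The weight is at most $2|V|$. After $O(|V|)$ derivations, each producing a system of size $O(|V|)$, we reach a terminal system. Its links arrange the pieces in paths and cycles. Order one piece in each and transport the ordering along the links. This gives a solution, unless some cycle induces a non-identity automorphism $g$ of a piece. In that case take $a$ with $ga\ne a$. The pairs $(a,ga),(ga,g^2a),\dots$ form a circular chain of one colour. Every piece is isomorphic to a subset of $V$, so a component of $H^*$ contains a circular chain. \qed

\medskip
We now specialize to weighted digraphs. Walks may use arcs in either direction, and the {\em net length} counts forward steps minus backward steps. The {\em period} of a weak component is the greatest common divisor of the net lengths of its closed walks; it is zero if they are all zero. Walks are {\em congruent} if they have the same sequence of directions. A walk is {\em constricted} if the net lengths of its initial segments lie between zero and its own net length. We use the following known fact, obtained by repeated application of \cite[Lemma 2.36]{hombook}.

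\begin{lemma}\label{climb}
Finitely many constricted walks of the same net length can be replaced by congruent walks, each having the same ends as the original and using only its arcs.
\end{lemma}

\begin{theorem}\label{digraph}
For a weighted digraph $H$, the following are equivalent.
\begin{enumerate}
\item $H$ has a Min-Max ordering.
\item $H$ has a list Min-Max ordering.
\item $H$ has no sym-invertible pair and no induced oriented cycle of net length at least two.
\item $H$ has no sym-invertible pair, and every weak component has period zero or one.
\end{enumerate}
\end{theorem}

\pf Clearly 1 implies 2.

{\bf 2 implies 3.} By Theorem \ref{nec}, it suffices to obtain a coil from an induced cycle $C$ of net length $q\ge2$. Walk around $C$ forever in the positive direction, and let $v_t$ be the last vertex reached with net length $t$. Then $v_q=v_0$ in $C$. Take $h$ so large that, for $0\le t<q$, the first vertex $w_t$ after $v_t$ with net length $t+h$ comes after $v_{t+1}$.

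The walks from $v_t$ to $w_t$ are constricted of net length $h$, and those from $v_{t+1}$ to $w_t$ are constricted of net length $h-1$. Lemma \ref{climb} gives congruent walks from $v_t$ to $v_{t+1}$, $0\le t<q$, of net length one and with, say, $m$ steps. Let $R_s$ be the arc relation or its converse, according to the direction of step $s$, and let $W_s=V(C)$. The $q$ walks together give a closed directed walk in the digraph of Lemma \ref{coil}. There is none of length $m$, since $C$ has no closed walk of net length one. So there is a coil.

{\bf 3 implies 4.} In a component of period at least two, take a shortest cycle of non-zero net length. It is induced, since a further arc on its vertices would give a shorter such cycle. Its net length is a multiple of the period.

{\bf 4 implies 1.} We may order the weak components one after another, so assume $H$ is weakly connected. Let $K$ have the sorts $V\times\{t\}$, $t\in\mathbb{Z}$, called {\em levels}, and a copy of the function from each level to the next. The graph $K^*$ projects to $H^*$, so $K$ has no sym-invertible pair. We use the colours of $K^*$ and the orientation lifted from $T$. The lemmas above remain valid for infinitely many finite sorts. The shift $\tau$ by one level preserves the orientation and permutes the colours. We need a Min-Max ordering of $K$ invariant under $\tau$.

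Construct the system of case (ii) on all levels of $K$. Its links go from level $t$ to level $t+1$. This persists under derivation if a new piece gets level $t$ when it comes from a right side on level $t$, or from a left side on level $t+1$. By induction, a piece on level $t$ with a non-empty left side is isomorphic to a subset of $V\times\{t\}$: such a derived piece embeds in an old piece on level $t$ with $P^-\cap P^+\neq\emptyset$.

The shift acts on all these systems, and the weight per level decreases until the system is terminal. The links then form paths. If all paths are finite, the powers of $\tau$ permute them freely. We can then choose the orderings of the paths, and all extensions in Lemma \ref{derive}, invariantly under $\tau$. This gives the required ordering.

Suppose some path is infinite. Then one prime coloured set occurs on infinitely many levels. So there is a prime subset $Z$ of a level, all of whose pairs lie in infinite components of $K^*$. For period zero this is impossible, as all weak components of $K$ are finite. Hence the period is one, and $K$ is weakly connected. We derive a contradiction.

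Regard $Z$ as a tuple. A {\em move} takes all entries of a prime tuple along arcs to the same adjacent level, so that at least one pair of entries follows an edge of $K^*$. By Lemmas \ref{knots}(b) and \ref{key}, the entries lie in distinct parts of a passed knot. Hence all pairs follow edges of $K^*$, and the new entries are distinct and again form a prime set. Moves are reversible and commute with $\tau$.

Consider a sequence of moves from $Z$, and let $J$ be the interval of levels that it visits. For distinct $a,b\in Z$, let $D_a$ and $\Gamma_{ab}$ be the components of $a$ and $(a,b)$ in the subgraphs of $K$ and $K^*$ on the levels in $J$.

\begin{quote}
$(*)$ Fix distinct $a,b\in Z$ and an end level of $J$. On this level choose a pair from $\Gamma_{ab}$, and a vertex from $D_d$ for each other $d\in Z$. The resulting tuple is reachable from $Z$ by moves within $J$.
\end{quote}

Indeed, the sequence contains a tuple on the opposite end level. Its entries are joined to the chosen ones by walks in $\Gamma_{ab}$ and in the $D_d$. These walks are constricted, when edges are directed towards the higher level. Lemma \ref{climb} makes them congruent, which gives the moves.

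Each $\Gamma_{ab}$ is finite, so an edge of $K^*$ leaves it upwards or downwards. Label $\{a,b\}$ with such a direction. The pairs with one of the two labels cover $Z$, since an element in no pair labelled `up' forms a pair labelled `down' with every other element. In that direction some $\Gamma_{ab}$ and every $D_d$ can be left. By $(*)$, the sequence can be continued beyond $J$.

Thus infinitely many tuples are reachable, and two of them differ by a non-zero power of $\tau$. The reachable set is invariant under this power, so $J$ can be made to contain any finite set of levels. Take distinct $a,b,d\in Z$, and take $J$ so large that $D_a=D_d$. Now $(*)$ gives a reachable tuple with two equal entries, which is the desired contradiction. \qed

\medskip
For unweighted digraphs, the equivalence of 1 and 3 is the theorem of \cite{hr}. Statement 4 is quicker to test.

\begin{corollary}
Whether an unweighted digraph with $n$ vertices has a Min-Max ordering can be decided in time $O(n^2)$.
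\end{corollary}

\pf The periods are obtained by a graph search. Next regard the tails $X_1$ and the heads $X_2$ as separate sorts. A Min-Max ordering of this bipartite graph is known as a strong ordering, and can be found or excluded in linear time \cite{sbs,hh}. If there is none, we reject. Otherwise all neighbourhoods are intervals in it, by (\ref{star}).

Each non-arc $xy$ with $x\in X_1$ and $y\in X_2$ joins all pairs $(a,x)$, $a\in N^-(y)$, to all pairs $(y,b)$, $b\in N^+(x)$. These edges and their reverses form $H^*$. We keep the same components if we retain one of these edges and add a path through each of the two sets, in interval order. For consecutive $a,a'$, the path edge between $(a,x)$ and $(a',x)$ is needed just when $N^+(a)\cap N^+(a')\not\subseteq N^+(x)$. This takes constant time to test, and heads are treated symmetrically. So the components of $H^*$, and any sym-invertible pair, are found in time $O(n^2)$. \qed

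\section{List Min-Max Orderings}

The general duality now follows from the smooth case.

\medskip
{\bf Proof of Theorem \ref{main}:} Necessity is Theorem \ref{nec}. Suppose $H$ has none of the three forbidden structures. Let $\widehat H$ have a separate sort for each list of $H$, and let its functions be all smooth restrictions of the functions of $H$. Then $\widehat H$ is smooth, and its Min-Max orderings are the list Min-Max orderings of $H$.

By Lemma \ref{adm}, $H$ has an admissible orientation. This induces one of $\widehat H$, so by the same lemma $\widehat H$ has no gap and no sym-invertible pair. A coil of $\widehat H$ would be a coil of $H$. By Theorem \ref{smooth}, $\widehat H$ has a Min-Max ordering. \qed

\medskip
We turn to the minimum cost homomorphism problem MinHOM$(H)$. An instance has variables, each with a list and a rational cost for every vertex of the list. It also has terms $f(\xi_1,\dots,\xi_r)$, where $f$ is a function of $H$ and the $\xi_k$ are variables of the appropriate sorts, possibly repeated. We must choose a vertex from each list so as to minimize the sum of all costs and terms.

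The {\em basic relaxation} chooses a probability distribution on the list of each variable. For each term it chooses a distribution on feasible tuples, whose marginals are the distributions of its variables. It minimizes the total expected cost. The relaxation is {\em exact} for $H$ if its optimum equals the true optimum on every instance, an infeasible problem having optimum $\infty$.

\begin{theorem}\label{lp}
The basic relaxation is exact for a structure $H$ if and only if $H$ has a list Min-Max ordering.
\end{theorem}

\pf Suppose $H$ has a list Min-Max ordering. We use the usual uncrossing and threshold rounding. Take a feasible solution of the relaxation, shrink each list to the support of its distribution, and give it the ordering of this smaller list. Every term is now a smooth restriction, and satisfies (\ref{sub}).

For each term consider the distributions with the given marginals and no greater cost. Choose one maximizing the expectation of $\rho(x)^2$, where $\rho(x)$ is the sum of the ranks of the entries of $x$. Its support is a chain. Otherwise we could move equal mass from incomparable $x,y$ to $x\wedge y,x\vee y$ and increase this expectation.

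Choose $\theta$ uniformly in $(0,1)$, and give every variable the $\theta$-quantile of its distribution. A distribution supported on a chain is determined by its marginals, so each term receives its chosen distribution. The expected cost is at most that of the relaxed solution, and the relaxation is exact.

The converse follows from Theorem \ref{main} and Lemma \ref{inexact} in the next section. \qed

\medskip
Combining this with Theorems \ref{single} and \ref{digraph}, we obtain the following.

\begin{corollary}
Exactness of the basic relaxation for MinHOM$(H)$ is decidable. If $H$ is a weighted digraph or a smooth structure, it is equivalent to the existence of a Min-Max ordering, and is decidable in polynomial time.
\end{corollary}

\section{The Inexactness and NP-completeness Claims}

Each forbidden structure yields an explicit instance on which the relaxation fails. Unspecified vertex costs below are zero.

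\begin{lemma}\label{inexact}
If $H$ has a gap, a sym-invertible pair, or a coil, then the basic relaxation is not exact for $H$.
\end{lemma}

\pf {\bf Case 1.} Let $z$ be a gap of $f$. Take a minimal set $I$ of positions on which $z$ agrees with no feasible tuple. Then $|I|\ge3$, say $1,2,3\in I$. For $k=1,2,3$, let $z^k$ be feasible and agree with $z$ on $I\setminus\{k\}$, and let $w_k\ne z_k$ be its $k$-th entry. Introduce a variable $\xi_k$ with list $\{z_k,w_k\}$, where $w_k$ costs $\lambda$.

For each two $k,l\in\{1,2,3\}$, add a term $f$ with $\xi_k,\xi_l$ in positions $k,l$ and new variables elsewhere. A new variable has the list $\{z_h\}$ in a position $h\in I$, and the whole sort otherwise. Every feasible assignment uses at least two of the $w_k$. The relaxation can give this term the tuples $z^k,z^l$ with probability $1/2$ each, so that the vertex costs total $3\lambda/2$. The finite values of $f$ are bounded, so the optima differ for large $\lambda$.

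{\bf Case 2.} Let $(a_0,b_0),\dots,(a_m,b_m)=(b_0,a_0)$ be a walk in $H^*$. Introduce variables $\xi_t$ with lists $\{a_t,b_t\}$, where $\xi_m=\xi_0$. For each edge add a term with the function that gives it, placing the two variables in the relevant positions and new variables elsewhere. The new lists are whole sorts for an edge of the first kind, and are taken from the box for a strict square.

Consider the edge between $(a,b)$ and $(a',b')$. Minimizing its term over the new variables leaves a function $M$ with
$$M(a,a')+M(b,b')<M(a,b')+M(b,a'),$$
where the left side is finite. By adding vertex costs to the two variables, we can make both values on the left zero and both values on the right positive. Do this for every edge. The relaxation attains cost zero with probabilities $1/2$. An assignment must change between the $a$'s and the $b$'s on some edge, and so has positive or infinite cost.

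{\bf Case 3.} Given a coil, introduce variables $\xi_s$, with subscripts modulo $m$ and lists $\{v_t:t\equiv s\pmod m\}$. Impose $R_s$ on $\xi_s,\xi_{s+1}$ by one term, whose other variables are new and have the lists of the defining restriction. The uniform distributions on the lists of the $\xi_s$ extend to a feasible solution of the relaxation. An assignment with $\xi_0=v_t$ would also have $\xi_0=v_{t+m}$, so no assignment is feasible. \qed

\medskip
This completes the proof of Theorem \ref{lp}. Our last theorem shows that lists are needed in Theorem \ref{main}, and that `reflexive' cannot be replaced by `smooth' in Theorem \ref{single}(ii). The reduction adapts one from \cite{beyond}; the additional point is the second sentence of the statement.

\begin{theorem}
It is NP-complete to decide whether two digraphs on one vertex set, one of them smooth, have a common Min-Max ordering. The problem remains NP-hard on structures that have a list Min-Max ordering.
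\end{theorem}

\pf Membership in NP is clear. We reduce from the NP-complete betweenness problem \cite{opa}. It asks, given $m$ triples $(a,b,d)$ of distinct elements of a set $U$, for an ordering of $U$ that puts each $b$ between its $a$ and $d$.

Take copies $U_1,\dots,U_m$ of $U$ and two further vertices $s,t$. The first digraph has loops at $s$ and $t$, all arcs from $s$ to $U_1$ and from $U_m$ to $t$, and an arc from each vertex of $U_j$ to its copy in $U_{j+1}$. It is smooth. The second digraph has, on the copy in $U_j$ of the $j$-th triple $(a,b,d)$, all arcs and loops except $ad$ and $da$.

The first digraph forces all copies to be ordered alike. The second places $(a,b)$, $(a,d)$ and $(b,d)$ in one component of $H^*$. So a Min-Max ordering solves the betweenness instance. Conversely, using a solution in every copy, with $s<U_1<\dots<U_m<t$, gives a Min-Max ordering.

If no component of $H^*$ contains a circular chain, the structure has a list Min-Max ordering by Theorem \ref{main}, since its relations are binary. If some component does contain one, we detect this in polynomial time, and the instance is negative. We then output instead the structure for the triples $(k,k+1,k+3)$ modulo $7$. This instance is negative, as every element is the middle of a triple.

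It remains to check that this last structure has no circular chain in a component. Pairs taken from two different sets in the sequence $\{s\},U_1,\dots,U_m,\{t\}$ are adjacent only to such pairs pointing the same way. Since no two triples share two elements, every other component consists of copies of the pairs $(a,b),(a,d),(b,d)$ of one triple, or of their reverses. Neither kind of component contains a circular chain. \qed

\end{document}
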